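# Repeated Deflection of Linear Decision Rules in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A deflected linear decision rule repairs a violated sign constraint by moving along a precomputed direction, by an amount equal to the violation. As introduced by Chen, Sim, Sun and Zhang, the device requires semi-complete recourse, so that one repair never spoils another. We ask what happens when repairs may spoil each other but are applied in sequence, from a list fixed before the right-hand side is known. We first characterize the recourse matrices for which a single round suffices. We then show that, for every fixed recourse matrix, one finite list repairs every repairable decision. In a two-stage model whose second stage is bounded below, this list turns a suitable linear rule into an optimal rule.

Our main result is that, for rational data, a list of size polynomial in the data and in $s$ succeeds whenever some feasible decision has slack at least $2^{-s}$ times its distance from the starting point. The slack condition can be dropped for totally unimodular matrices, and more generally when few primes divide the entries of the circuits, but not for all matrices. The polynomials have large degree, so the results concern what deflection can express and are not a practical algorithm.

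## 1 Introduction

Decision rules replace the recourse decisions of a stochastic program by functions of a prescribed form. Under fixed recourse, a two-stage problem has a continuous piecewise linear optimal rule (Walkup and Wets [22]), but the number of pieces can be exponential. Linear rules are compact, and they are often infeasible. Chen, Sim, Sun and Zhang [6] proposed to let a linear rule violate its sign constraints and then to *deflect* it back to feasibility. Goh and Sim [13] extended the idea to variables with two-sided bounds. A parallel line of work enriches the rule by lifting the uncertainties; see Georghiou, Wiesemann and Kuhn [11] and Thomä, Schiffer and Wiesemann [21].

The directions in [6] must not decrease any sign-constrained variable. Their existence is called semi-complete recourse, and it already fails when a quantity is split among three nonnegative variables. One can still repair one constraint at the expense of a second, repair the second at the expense of a third, and so on. Can such a sequence be fixed in advance, like a sorting network, so that it ends at a feasible or even an optimal decision for every realization? If so, how long must it be? To our knowledge these questions have not been studied. We give the following answers.

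- A single round suffices exactly when the constraints that are not semi-complete form independent two-sided bounds (Theorem 1). Thus [6] and [13] have essentially exhausted what one round can do for feasibility.
- A finite sequence always exists. It never raises the cost above the larger of the initial cost and the optimal cost (Theorem 2).
- For every rational recourse matrix, a sequence of polynomial size succeeds under an exponentially small slack condition (Theorem 3).
- Without that condition, the size is polynomial in the data and in the number of primes dividing the entries of the circuits (Theorem 4). For totally unimodular recourse, an optimal rule is therefore a linear rule followed by polynomially many deflections.

A deflection is an oblique projection onto a halfspace, so these results also concern the relaxation method of Agmon [2] and Motzkin and Schoenberg [15]. With orthogonal projections, that method can take exponentially many steps (Goffin [12]). Polynomial relatives such as that of Dunagan and Vempala [8] adapt the metric to the iterates. The recent correction method of Abdalla, Vershynin and Zou [1] likewise chooses its projections from the current violations. Here both the constraints and the directions are chosen without seeing the right-hand side or the starting point.

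A sequence of deflections is also a very special ReLU network. Hertrich and Sering [14] constructed exact networks of polynomial size for maximum flows, and [23] derives polynomial-size circuits on real inputs from efficient evaluation on integer inputs. Such networks may store intermediate values and test arbitrary linear forms. A sequence of deflections has no storage apart from the decision itself, tests only the given sign constraints, and is frozen whenever they hold. Our main idea is that constraints known to be tight can serve as memory. A truncated form of Seidel's recursion [18] supplies such constraints whenever there is work left to do.

Section 2 sets up the model. Section 3 contains the results, together with a project management example and an extension to multiperiod feasibility. Section 4 concludes.

**Notations** We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, componentwise for vectors. A prime denotes transposition, $\|\cdot\|$ is the maximum norm, and $w_J$ is the subvector of $w$ indexed by $J$.

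## 2 The Recourse Model

As in [6], we consider the two-stage problem

$$\min\{c'x+\mathrm E(Q(x,\tilde z)) : Ax=b,\ x\ge 0\},$$

where

$$Q(x,z)=\min\{f'w : Ww=h(z)-T(z)x,\ w_I\ge0\}. \tag{1}$$

The matrix $W$ is fixed and has $n$ columns, $I\subseteq\{1,\dots,n\}$, and $h$ and $T$ are affine in $z$. Let $L=\ker W$. For $r\in\mathbb R^n$, define

$$X(r)=\{w\in r+L: w_I\ge0\},\qquad V(r)=\inf\{f'w:w\in X(r)\}.$$

We call $r$ *repairable* if $X(r)\neq\emptyset$. An index $i\in I$ is *semi-complete* if some $p\in L$ has $p_I\ge0$ and $p_i=1$. These indices form the set $I_1$, and $I_2=I\setminus I_1$.

**Definition 1** A *deflection* is a pair $(i,p)$ with $i\in I$, $p\in L$ and $p_i=1$. It acts by

$$r\mapsto r+r_i^-\,p .$$

A *schedule* is a finite list of deflections, applied in order. Its *length* is the number of deflections. If it is rational, its *size* is its binary encoding length.

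A schedule preserves $Wr$ and leaves feasible points unchanged. Unlike in [6], the direction $p$ may have negative entries in $I$.

**Definition 2** For $\rho\ge0$, a *$\rho$-witness* for $r$ is a point $w\in r+L$ with $w_i\ge\rho\|w-r\|$ for all $i\in I$. A schedule is *$\rho$-complete* if, for every $r$ and every $\rho$-witness $w$ for $r$, its output $\hat r$ satisfies

$$\hat r\in X(r),\qquad f'\hat r\le\max\{f'r,f'w\}.$$

A $0$-complete schedule is called *complete*. It repairs every repairable $r$, with $f'\hat r\le\max\{f'r,V(r)\}$.

For an index set $R$, let $L_R=\{p\in L:p_R=0\}$. We call $R$ *independent* on a subspace if the coordinates in $R$ are linearly independent functions on it. The subspace is $L$ unless another is named.

We use *conformal decomposition* (Rockafellar [16]): every vector $u$ of a subspace is a sum of vectors of minimal support in that subspace, each of whose nonzero entries has the sign of the corresponding entry of $u$.

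## 3 Recourse via Repeated Deflection

### 3.1 A single round of deflections

The rule of [6] applies all repairs at once:

$$r\mapsto r+\sum_{i\in I}r_i^-\,p^i. \tag{2}$$

We determine the reach of this formula when the $p^i\in L$ are unrestricted. A coordinate that vanishes on $L$ is never violated by a repairable point, so in this subsection we delete such indices from $I$.

**Theorem 1** *There exist $p^i\in L$ such that (2) maps every repairable $r$ into $X(r)$ if and only if $I_2$ can be partitioned into pairs such that*

*(a) the two coordinates in each pair are negative multiples of each other on $L$, and*

*(b) choosing one index from each pair gives an independent set.*

**Proof :** Suppose the pairs exist. Summing the semi-complete directions gives $\bar p\in L$ that is positive on $I_1$ and zero on $I_2$. For $i\in I_1$, let $p^i=\bar p/\bar p_i$. For $i\in I_2$, choose $p^i\in L$ with $p^i_i=1$ that vanishes on all other pairs. Add a multiple of $\bar p$ to make it nonnegative on $I_1$.

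Then (2) makes the coordinates in $I_1$ nonnegative. In each pair, a positive combination of the two coordinates is constant on $r+L$, and it is nonnegative when $r$ is repairable. Hence at most one of the two is negative. That one is moved to zero, and the other stays nonnegative.

Conversely, suppose that (2) repairs every repairable point. Let $S\subseteq I$ be the support of a nonnegative vector $\lambda\in L^\perp$. Given $u\in L$, let $d$ be zero on $S$ and equal to $\|u\|$ elsewhere, and put $r=u+d$. Then $d\in X(r)$. Every $w\in X(r)$ has $\lambda'w=0$, and so $w_S=0$. Therefore

$$u_S+\sum_{i\in S}u_i^-\,p^i_S=0\qquad\text{for all }u\in L. \tag{3}$$

Suppose that $S$ is a minimal dependent set with $|S|\ge3$. Adding (3) for $u$ and for $-u$ gives $\sum_{i\in S}|u_i|\,p^i_S=0$ on $L$. No two of these coordinates are proportional, so the functions $|u_i|$ have distinct kinks and are linearly independent. Thus every $p^i_S$ is zero, contradicting (3).

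By Farkas' lemma and conformal decomposition, each $i\in I_2$ lies in the support $S\subseteq I$ of a nonnegative vector of minimal support in $L^\perp$. Necessarily $S\subseteq I_2$, and we have just shown that $|S|=2$. Group $I_2$ into classes of coordinates that are proportional on $L$. Each class then contains both signs.

Representatives of the classes are independent. Indeed, a minimal dependency would involve at least three classes. Changing representatives would make all its coefficients positive, which has been excluded.

Finally, suppose that a class has three members. Label them $i,j,l$ so that some $u\in L$ has $u_i,u_j<0<u_l$. Take coordinate $l$ of (3) for $S=\{i,l\}$, $\{j,l\}$ and $\{i,j,l\}$. The sum of the first two equations minus the third gives $u_l=0$, a contradiction. ∎

For example, no single round works for $w_1+w_2+w_3=h$, $w\ge0$. Four successive deflections do: pass any deficit from $w_1$ to $w_2$, from $w_2$ to $w_3$, from $w_3$ to $w_2$, and from $w_2$ to $w_1$.

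### 3.2 Finite schedules

Our construction is a version of Seidel's recursion [18] without branching. We state it in a form that also serves the later subsections.

Let $J,R\subseteq I$ be disjoint, with $R$ independent. In the *subproblem* $(J,R)$, the coordinates in $R$ are held at zero and those in $J$ are to be repaired. An *input* is a point $r$ with $r_R=0$. A $\rho$-witness is a point $w\in r+L_R$ with $w_j\ge\rho\|w-r\|$ for all $j\in J$.

For $G\ge1$, a *$(\rho,G)$-block* for $(J,R)$ is a schedule that uses only indices in $J\cup R$ and, for every input $r$ and $\rho$-witness $w$, outputs a point $\hat r$ with

$$\hat r\in r+L_R,\qquad \hat r_J\ge0,\qquad f'\hat r\le\max\{f'r,f'w\},\qquad \|\hat r-r\|\le(G-1)\|w-r\|.$$

Fix a depth $\nu\in\{1,2,\dots,\infty\}$. Define the schedule $\Sigma(J,R)$ by the first applicable case below, where $j=\max J$ and $J_0=J\setminus\{j\}$.

1. If $|R|=\nu$, use a block that will be supplied separately.
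2. If $J=\emptyset$, use the empty schedule.
3. If coordinate $j$ vanishes on $L_R$, use $\Sigma(J_0,R)$.
4. Otherwise, use $\Sigma(J_0,R)$, then a *linking deflection* $(j,p)$, and then $\Sigma(J_0,R\cup\{j\})$.

In case 4, choose $p\in L_R$ with $p_j=1$. Unless $f$ vanishes on $L_{R\cup\{j\}}$, add a vector of that subspace to $p$ so that $f'p=0$. We refer to the supplied blocks and the linking deflections as *pieces*.

**Lemma 1** *Suppose that all supplied blocks are $(\rho,G)$-blocks and all linking directions have norm at most $G-1$. If $\Sigma(J,R)$ has $P$ pieces, then it is a $(G^P\rho,G^P)$-block.*

**Proof :** We use induction on $|J|$. Cases 1 and 2 are immediate. In case 3, coordinate $j$ of the output equals $w_j\ge0$.

In case 4, write $P=P_1+1+P_2$, where $P_1$ and $P_2$ count the pieces of the two recursive parts. Let $w$ be a $G^P\rho$-witness, and put $\Delta=\|w-r\|$ and $\gamma=\max\{f'r,f'w\}$. The first part outputs $u\in r+L_R$ with

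$$u_{J_0}\ge0,\qquad f'u\le\gamma,\qquad\|w-u\|\le G^{P_1}\Delta .$$

If $u_j\ge0$, then $u_{J\cup R}\ge0$. All remaining deflections do nothing, and we are done.

Suppose $u_j<0$. Let $t=-u_j/(w_j-u_j)\in(0,1]$, and set

$$\bar w=u+t(w-u),\qquad \bar u=u+u_j^-p .$$

Both points lie in $r+L_R$ and vanish on $R\cup\{j\}$. Since $u_j^-\le t\|w-u\|$, we have $\|\bar w-\bar u\|\le tG^{P_1+1}\Delta$. Hence, for $i\in J_0$,

$$\bar w_i\ge tw_i\ge tG^P\rho\Delta\ge G^{P_2}\rho\,\|\bar w-\bar u\|.$$

Thus $\bar w$ is a witness of the required quality for the second part.

We have $f'\bar w\le\gamma$. By the choice of $p$, the cost $f'\bar u$ equals either $f'u$ or $f'\bar w$, so it is also at most $\gamma$. The second part therefore ends at a point of $r+L_R$ that is nonnegative on $J$ and costs at most $\gamma$. The total displacement is at most

$$\big[(G^{P_1}-1)+(G-1)G^{P_1}+(G^{P_2}-1)G^{P_1+1}\big]\Delta=(G^P-1)\Delta. \qquad ∎$$

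**Theorem 2** *For all real $W$ and $f$, there is a complete schedule. Its length is at most $\sum_{k=1}^{d}\binom{|I|}{k}$, where $d$ is the largest cardinality of an independent subset of $I$.*

**Proof :** Apply Lemma 1 to $\Sigma(I,\emptyset)$ with $\nu=\infty$, $\rho=0$ and $G$ large. Indices enter $R$ in decreasing order, so distinct linking deflections have distinct independent sets $R\cup\{j\}$. ∎

**Corollary 1** *Suppose that the dual of (1) is feasible. There is a linear map $\Theta$ such that every complete schedule, applied to the linear rule*

$$r(z)=\Theta\,(h(z)-T(z)x),$$

*gives an optimal solution of (1) for every $(x,z)$ for which (1) is feasible. For rational data, $\Theta$ has polynomial size.*

**Proof :** Let $\Theta_0$ satisfy $W\Theta_0v=v$ on the range of $W$. If $f$ vanishes on $L$, all feasible points are optimal, and we take $\Theta=\Theta_0$.

Otherwise, choose $p\in L$ with $f'p=1$ and a dual feasible $\lambda$. Put $\Theta v=\Theta_0v+(\lambda'v-f'\Theta_0v)p$. Weak duality gives $f'\Theta v=\lambda'v\le V(\Theta v)$. By Definition 2, the output is feasible and costs at most $V(\Theta v)$. ∎

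**A project management example**

In the project model of [6], the second stage minimizes the time of the last event of an acyclic network, subject to

$$y_1=0,\qquad y_j-y_i-w_{ij}=t_{ij}(z),\qquad w_{ij}\ge0\quad\text{for each arc }(i,j).$$

Start with the linear rule in which $y_j$ is the length of one fixed path from node $1$ to node $j$. Take the nodes in topological order. For each arc entering $j$, deflect along the direction that raises $y_j$ and no other event time.

By induction, each $y_j$ becomes the length of a longest path to $j$. One deflection per arc therefore gives an optimal rule. The directions decrease the slacks of the arcs leaving $j$, which is why they are excluded in [6].

### 3.3 Schedules of polynomial size

In this subsection and the next, $W$ and $f$ are integral. For rational data this is a matter of scaling. "Polynomial" always allows dependence on their encoding length.

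**Theorem 3** *For every integer $s\ge0$, a $2^{-s}$-complete schedule can be constructed in time polynomial in $s$ and in the encoding length of $W$ and $f$.*

We will stop the recursion at a constant depth $\nu$ and supply the blocks. Fix a subproblem $(J,R)$ with $|R|=\nu$, and write $M=L_R$. Delete from $J$ the coordinates that vanish on $M$, since these are nonnegative whenever a witness exists. If $J$ becomes empty, the block is empty. Otherwise, let $y$ denote the current point and put

$$X=\{w\in y+M:w_J\ge0\}.$$

This set does not change when $y$ moves along $M$.

A *circuit* is a nonzero vector of minimal support in $L$, scaled to have coprime integer entries. By Cramer's rule, its entries are bounded in absolute value by an integer $\kappa\ge1$ of polynomial encoding length. Vectors of minimal support in $M$ are multiples of circuits.

We also use the sensitivity theorem for linear programs [17, Theorem 10.5]. Suppose that the inverses of the nonsingular submatrices of an $n$-column matrix $B$ have entries bounded by $\beta$, and that $\min\{g'u:Bu\le b\}$ is finite for $b=b^1,b^2$. Then each optimal solution for $b^1$ is within $n\beta\|b^1-b^2\|$ of an optimal solution for $b^2$.

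In particular, optimal values are Lipschitz in the right-hand side, with a constant of polynomial encoding length. Taking a zero objective gives an integer $H\ge1$ of polynomial encoding length, valid for all subproblems, with the following property.

**(H)** *Let $g\in\{0,f\}$ and $g'y\le\gamma$. If $\{w\in X:g'w\le\gamma\}$ is nonempty, it contains a point within $H\|y_J^-\|$ of $y$.*

#### 3.3.1 Tight constraints as memory

A *program* acts on $y$ and on a number of real *registers*, which are initially zero. It is a list, without branching, of instructions of three kinds.

- **(A)** Replace a register by a rational linear combination of the registers, or by its positive part.
- **(B)** Replace $y$ by $y+aq$, where $a$ is a register and $q\in M$ is rational.
- **(C)** Replace a register by $(a-y_j)^+$, where $a$ is a register and $j\in J$.

Every program below uses an absolute constant number of registers. Its loops are written out and reuse the same registers.

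**Lemma 2** *For each number of registers there is a $\nu$ with the following property. If $|R|=\nu$, every program can be converted in polynomial time into a schedule with indices in $J\cup R$. On every input $r$ with $r_R=0$, the schedule outputs the final $y$ of the program started at $y=r$.*

**Proof :** For $i\in R$, choose $e^i\in L$ whose restriction to $R$ is the $i$th unit vector. Write the current point of the schedule uniquely as

$$y-\sum_{i\in R}v_ie^i,\qquad y_R=0 .$$

Call the numbers $v_i$ *cells*. They are initially zero. Coordinate $i\in R$ of the current point is $-v_i$, so its violation is $v_i^+$.

For $q\in M$ and rational numbers $\alpha_l$, the deflection

$$\Big(i,\ e^i-\sum_{l\in R\setminus\{i\}}\alpha_le^l+q\Big)$$

has the simultaneous effects

$$v_i\leftarrow v_i-v_i^+,\qquad v_l\leftarrow v_l+\alpha_lv_i^+,\qquad y\leftarrow y+v_i^+q. \tag{4}$$

Thus a nonnegative cell can be cleared or moved. We can also add multiples of it to other cells, and its product with $q$ to $y$, without losing its value. To do so, let (4) place an additional copy in an empty cell, and then move that copy back.

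For nonnegative cells $v_1,v_2$, we obtain $(v_1-v_2)^+$ as follows. Add $v_1-v_2$ to an empty cell, and use (4) to move its positive part to another empty cell. The first cell now holds $\min\{v_1-v_2,0\}$. Add $v_2$ to make it nonnegative, and clear it.

Represent each register as the difference of two nonnegative cells, and keep a constant number of empty cells for intermediate results. The operations above implement (A) and (B).

For (C), choose $q\in M$ with $q_j=1$ and an empty cell $l$. The quantity

$$\lambda=\sum_{i\ne l}v_ie^i_j-a$$

is linear in the other cells. Add $\lambda q$ to $y$. Coordinate $j$ of the current point is now $y_j^{\rm old}-a$. Apply the deflection

$$\big(j,\ -e^l+(1+e^l_j)q\big),$$

whose direction has $j$th entry $1$. It places $\mu=(a-y_j^{\rm old})^+$ in cell $l$ and adds $\mu(1+e^l_j)q$ to $y$. Both changes to $y$ are linear in the present cells, so we can undo them. Then move $\mu$ to the target register.

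At the end, clear all cells. The current point is then $y$. ∎

#### 3.3.2 Approximate optimization with few registers

One register holds a *unit* $\delta\ge0$. In a program, a constant $\alpha$ stands for $\alpha\delta$. All instructions are positively homogeneous, so we may take $\delta=1$ in the analysis whenever $\delta>0$.

Instruction (A) gives maxima and minima of registers. Instruction (C) gives the coordinate $y_j$ clipped to $[-a,a]$, namely

$$a-(a-y_j)^++(-a-y_j)^+.$$

Every multiplier used in (B) will first be clipped to a constant interval, so nothing moves when $\delta=0$.

Programs can evaluate Boolean circuits with a constant number of registers. Following the encoding idea of Siegelmann and Sontag [19], store bits $b_1,b_2,\dots$ in one register as $\sum_ib_i4^{-i}$. To read $b_i$, copy this number to $a$ and repeat the following $i$ times:

$$a\leftarrow4a,\qquad b\leftarrow\min\{1,(2a-1)^+\},\qquad a\leftarrow a-b .$$

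The NAND of bits $b$ and $\bar b$ is $\min\{1,2-b-\bar b\}$, and a new bit is stored by one addition. Hence every polynomial-time computation on stored bits has a program of polynomial size.

The next lemma passes from bits to real inputs. It uses the shifted grid technique of Chen, Deng and Teng [5] and Fearnley et al. [10], arranged to need few registers.

**Lemma 3** *Let $Y\subseteq\mathbb R^J$ be closed under increasing coordinates. Let $\phi:Y\to[-2,2]$ be $\Lambda$-Lipschitz and computable in polynomial time at rational points of $Y$. For rational $a\ge1$ and $\eta>0$, there is a program of size polynomial in the encoding lengths of $\Lambda$, $a$ and $\eta$ with the following property. It leaves $y$ unchanged, and it returns $\phi(\hat y)$ within $\eta$ whenever the vector $\hat y$ obtained by clipping $y_J$ to $[-a,a]$ lies in $Y$.*

**Proof :** Choose the least $k\ge2$ with $8a\Lambda2^{-k}\le\eta/2$, and put $\zeta=2^{-k}/(4(n+1))$. For $m=0,\dots,n$, define

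$$t^m_j=\frac{\hat y_j+a}{4a}+4m\zeta\in[0,1),\qquad d_m=\min_{j\in J}\operatorname{dist}(t_j^m,2^{-k}\mathbb Z).$$

Each $j$ gives a distance below $2\zeta$ for at most one $m$. Hence some $m$ has $d_m\ge2\zeta$. The program can compute $d_m$ exactly, because $k+1$ iterations of $t\mapsto1-|2t-1|$ give $2^{k+1}\operatorname{dist}(t,2^{-k}\mathbb Z)$.

For each $j$, start with $t=t^m_j$ and repeat the following $k$ times, storing each $b$:

$$b\leftarrow\min\{1,(t-\tfrac12)^+/\zeta\},\qquad t\leftarrow2t-b .$$

If $d_m\ge\zeta$, these are the first $k$ binary digits of $t^m_j$. Round up to the next grid point and undo the scaling by $t\mapsto4at-a$. This gives a rational point $\bar y\ge\hat y$ with $\|\bar y-\hat y\|\le8a2^{-k}$, and so $\bar y\in Y$.

Compute $\phi(\bar y)$ within $\eta/2$ by a Boolean circuit, assemble the result from its bits, and clip it to $[-2,2]$. Call the result $\alpha_m$. It always lies in $[-2,2]$, and it is within $\eta$ of $\phi(\hat y)$ if $d_m\ge\zeta$.

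Return the running minimum

$$\min_m\big\{\alpha_m+4(2-d_m/\zeta)^+\big\}.$$

A term with $d_m<\zeta$ exceeds $2$. Every other term is at least $\phi(\hat y)-\eta$. A term with $d_m\ge2\zeta$ is at most $\phi(\hat y)+\eta$. ∎

There is no room to store a whole vector. We must therefore move $y$ one coordinate at a time, although each move changes the input to the next computation.

**Lemma 4** *Let $g\in\{0,f\}$ and $j\in J$, and let $\theta\in[0,1]$ and $\varepsilon\in(0,1]$ be rational. There is a program $\mathrm{MOVE}(g,j,\theta)$, of size polynomial in the encoding lengths of $\theta$ and $\varepsilon$, that moves $y$ by at most $2n\kappa\delta$ and has the following property.*

*Suppose that $w\in X$ satisfies $w_J\ge\theta\delta$ and $\|w-y\|\le2\delta$. Then the final $y$ is within $\varepsilon\delta$ of a point $\bar w\in X$ with $\bar w_J\ge\theta\delta$ and*

$$(g'\bar w,-\bar w_j)\le(g'w,-w_j)\quad\text{lexicographically.}$$

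*The last instruction of the program replaces $\delta$ by $\varepsilon\delta$.*

**Proof :** Take $\delta=1$. Let $\{i_1,\dots,i_k\}$ be a maximal independent set on $M$, and let $q^1,\dots,q^k$ be the basis of $M$ dual to these coordinates. Each $q^l$ has minimal support and an entry equal to $1$, so $\|q^l\|\le\kappa$. Put $\eta=\varepsilon/(n\kappa)$, and define

$$U_l(y)=\{u\in M:\ y_J+u_J\ge\theta,\ \ |u_{i_m}|\le\eta\ (m<l),\ \ |u_{i_m}|\le2\ (m\ge l)\}.$$

The last two groups of constraints imply $\|u\|\le2n\kappa$. A nonempty $U_l(y)$ is therefore unchanged by clipping $y_J$ to $[-a,a]$, where $a=2n\kappa+1$.

Minimize $(g'u,-u_j,u_{i_l})$ lexicographically over $U_l(y)$, and let $\phi_l(y_J)$ be the last component of the minimum. This amounts to three linear programs, in which each optimal value enters the right-hand side of the next. Thus $\phi_l$ is computable in polynomial time, and its Lipschitz constant has polynomial encoding length. Its domain is closed under increasing coordinates, so Lemma 3 applies.

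For $l=1,\dots,k$, compute $\alpha$ within $\eta$ of $\phi_l(y_J)$, clip it to $[-2,2]$, and add $\alpha q^l$ to $y$. The total displacement is at most $2n\kappa$.

Initially, $w-y\in U_1(y)$. If $u$ is a minimizer at step $l$, then

$$u-\alpha q^l\in U_{l+1}(y+\alpha q^l).$$

So the point $y+u$ remains available at the next step, and the first two objective values of the chosen point never increase lexicographically. Finally, every member of $U_{k+1}$ has norm at most $n\kappa\eta=\varepsilon$. ∎

#### 3.3.3 Assembling the schedule

**Proof of Theorem 3 :** Let $0<\rho\le1$ be rational, and put

$$\theta=\frac{\rho}{2(H+1)},\qquad\varepsilon=\frac{\theta}{\kappa(1+\|f\|_1)} .$$

Consider the program that computes $\beta=\|y_J^-\|$, sets $\delta=(H+1)\beta$, and runs $\mathrm{MOVE}(f,j,\theta)$ for an arbitrary $j\in J$. We show that Lemma 2 turns it into a block.

If $\beta=0$, nothing moves and there is nothing to prove. Otherwise, let $w$ be a $\rho$-witness and put $\gamma=\max\{f'y,f'w\}$. By (H), some $w^1\in X$ within $H\beta$ of $y$ costs at most $\gamma$. Since $\beta\le\|w-y\|$, we may put

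$$t=\beta/\|w-y\|\in(0,1],\qquad w^2=(1-t)w^1+tw.$$

Then $w^2_J\ge\rho\beta=2\theta\delta$, $\|w^2-y\|\le\delta$ and $f'w^2\le\gamma$. By Lemma 4 and $\varepsilon\le\theta$, the output is nonnegative on $J$.

If $f$ vanishes on $M$, the cost does not change. Otherwise, some circuit $\xi\in M$ has $f'\xi\le-1$. Apply Lemma 4 to the point $w^2+\theta\delta\xi/\kappa$. It shows that the output costs at most

$$\gamma-\theta\delta/\kappa+\|f\|_1\varepsilon\delta\le\gamma .$$

The displacement is at most $2n\kappa(H+1)\|w-y\|$, a bound that does not depend on $\rho$. Hence there is an integer $G$ of polynomial encoding length, independent of $\rho$, such that these are $(\rho,G)$-blocks and $G-1$ bounds all linking directions.

The depth $\nu$ required by Lemma 2 is an absolute constant. Counting as in Theorem 2, the schedule $\Sigma(I,\emptyset)$ has $P\le2(n+1)^\nu$ pieces. Choose $\rho=2^{-s}G^{-P}$, which has polynomial encoding length, and apply Lemma 1. ∎

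Under semi-complete recourse, a witness can always be produced at negligible cost.

**Corollary 2** *Suppose that $I_1=I$. For every $s$, a schedule of size polynomial in $s$ and the data maps every $r\in\mathbb R^n$ to a point $\hat r\in X(r)$ with*

$$f'\hat r\le\max\{f'r,V(r)\}+2^{-s}\|r_I^-\| .$$

**Proof :** Choose $\bar p\in L$ of polynomial size with $\bar p_I\ge1$, and let $\beta=\|r_I^-\|$. By (H), some $w^1\in X(r)$ within $H\beta$ of $r$ costs at most $\max\{f'r,V(r)\}$. Put $\sigma=2^{-s}/(1+|f'\bar p|)$. Then $w^1+\sigma\beta\bar p$ is a $\sigma/(H+\|\bar p\|)$-witness, and Theorem 3 applies. ∎

### 3.4 Complete schedules of polynomial size

Exact optimality, and feasibility without slack, require landing exactly on a face. Let $\omega(W)$ be the number of primes that divide a nonzero entry of some circuit. These are the prime factors of the least common multiple $D$ of all such entries, a quantity studied by Ekbatani, Natura and Végh [9]. Every prime power dividing $D$ is at most $\kappa$, so $D\le\kappa^{\omega(W)}$.

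**Theorem 4** *There is a complete schedule whose size is polynomial in $\omega(W)$ and in the encoding length of $W$ and $f$. It can be constructed in polynomial time from the data and the list of these primes.*

If $W$ is totally unimodular, then $\omega(W)=0$. If all its subdeterminants are bounded in absolute value by $\Delta$, then $\omega(W)\le\Delta$.

The proof alternates approximate optimization with exact linear algebra, in the spirit of Tardos [20] and Dadush, Natura and Végh [7]. We keep the notation of Section 3.3. For $g\in\{0,f\}$, let $X_g$ be the possibly empty set of minimizers of $g$ on $X$. Thus $X_0=X$.

**Lemma 5** *Let $w$ and $w^*$ lie in a face $F$ of $X$, possibly $X$ itself. Let $g$ be any integral vector, and let $0\le\Delta\le g'(w-w^*)$. Then $F$ contains a point within $\kappa\Delta$ of $w$ at which $g$ has the value $g'w-\Delta$.*

**Proof :** Decompose $w^*-w$ conformally into positive multiples of circuits. Let $u$ be the sum of the terms whose circuits $\xi$ have $g'\xi\le-1$. Then $-g'u\ge\Delta$ and $\|u\|\le-\kappa g'u$. For $t\in[0,1]$, every coordinate of $w+tu$ lies between those of $w$ and $w^*$, so $w+tu\in F$. Choose $t$ with $-tg'u=\Delta$. ∎

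**Lemma 6** *There are an integer $K\ge2n\kappa$ of polynomial encoding length and, for $g\in\{0,f\}$, a program $\mathrm{JUMP}(g)$ of size polynomial in $\log D$ with the following properties. Suppose that $w\in X$ and $\|w-y\|\le\delta$, and put*

$$\eta=\max\big(\{0\}\cup\{w_j:j\in J,\ w_j\le K\delta\}\big).$$

*(a) The program moves $y$ by at most $K\delta$, and it replaces $\delta$ by some $\bar\delta\le K\min\{\delta,\eta\}$.*

*(b) The new point $\bar y$ is within $\bar\delta$ of $X$. If $w\in X_g$, it is within $\bar\delta$ of $X_g$.*

**Proof :** Take $\delta=1$. Put

$$E=4n^2\kappa^2,\qquad C=\max\{H,E+1\},\qquad K=C(E+n+1).$$

The program first stores the numbers $\min\{1,(4-y_j)^+\}$ for $j\in J$, and it computes

$$\psi=\sum_{j\in J}\min\{1,(y_j-2)^+,(5-y_j)^+\}.$$

Call the run *regular* if no $y_j$ with $j\in J$ lies in $(3,4)$. In a regular run, the stored numbers are the indicator bits of $S=\{j\in J:y_j\le3\}$. In any other run, $\psi\ge1$.

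A Boolean circuit chooses a maximal subset $B\subseteq S$ that is independent on $M$. If $g$ is nonnegative on $\{u\in M:u_S\ge0\}$, it chooses $B$ so that

$$g'u\ge0\quad\text{whenever }u\in M,\ u_B\ge0. \tag{5}$$

This is possible in polynomial time. By Farkas' lemma and Carathéodory's theorem, $g$ is then a nonnegative combination, on $M$, of independent coordinates in $S$. These can be extended to $B$.

Extend $B$ to a maximal independent set on $M$, and let $\xi^j$, $j\in B$, be the corresponding dual basis vectors. Put $\xi^j=0$ for $j\in J\setminus B$. Then $\|\xi^j\|\le\kappa$, and $D\xi^j$ is integral. The Boolean circuit computes these integers. Any multiple of $D$ can replace $D$, and one of polynomial length is obtained from the list of primes.

For each $j\in J$ in turn, let $a$ be $y_j$ clipped to $[-4,4]$. Subtract

$$a\xi^j=\sum_l(a\xi^j_{i_l})q^l$$

from $y$, using the fixed basis of Lemma 4. The products $a\xi^j_{i_l}$ are computed exactly from the binary digits of $(D\xi^j_{i_l})^\pm$, because for a bit $b$,

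$$ab=(a-4(1-b))^+-(-a-4(1-b))^+ .$$

Clip each product $a\xi^j_{i_l}$ to $[-4\kappa,4\kappa]$ before using it. In every run the displacement is then at most $E$. In a regular run,

$$\bar y=y-\sum_{j\in B}y_j\xi^j,\qquad\bar y_B=0,$$

since $-1\le y_j\le3$ for $j\in B$. Finally, set $\bar\delta=C(\|\bar y_J^-\|+\psi)$.

(a) We have $\|\bar y_J^-\|\le\|\bar y-w\|\le E+1$ and $\psi\le n$, so $\bar\delta\le K$. This settles the case $\eta\ge1$.

If $\eta<1$, every $j\in J$ has $w_j\le\eta$ or $w_j>K\ge E+6$. Hence the run is regular, $\psi=0$, and $S=\{j\in J:w_j\le\eta\}$. Moreover, $\bar y$ is positive on $J\setminus S$. The points $\bar y$ and $w-\sum_{j\in B}w_j\xi^j$ differ by a vector of $M$ that vanishes on $B$. By the maximality of $B$, it also vanishes on $S$. Thus $\|\bar y_J^-\|\le n\kappa\eta$, and $\bar\delta\le K\eta$.

(b) The first assertion follows from (H). Suppose that $w\in X_g$. If the run is not regular, then $\bar\delta\ge C\ge\|\bar y-w\|$. If it is regular, then $S$ contains every $j\in J$ with $w_j=0$. The optimality of $w$ makes $g$ nonnegative on $\{u\in M:u_S\ge0\}$, so (5) holds. Taking $u=w-\bar y$ gives $g'\bar y\le g'w$. Now apply (H) with $\gamma=g'w$. ∎

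**Proof of Theorem 4 :** Use $\varepsilon=1/(8K^3(1+\|f\|_1))$ in every MOVE. Let $\mathrm{LOOP}(g)$ consist of $n+1$ rounds. Each round runs $\mathrm{JUMP}(g)$ and then $\mathrm{MOVE}(g,j,0)$ for every $j\in J$.

By Lemmas 4 and 6, these procedures preserve the property that $y$ is within $\delta$ of $X$. They also preserve the property that $y$ is within $\delta$ of $X_g$.

Each procedure moves $y$ by at most $K\delta$, and any two consecutive procedures multiply $\delta$ by at most $K\varepsilon\le\frac12$. So, at any moment between procedures,

$$\text{all later units are at most }K\delta,\quad\text{and all later movement totals at most }4K^2\delta. \tag{6}$$

*Claim: if $\mathrm{LOOP}(g)$ starts within $\delta$ of $X_g$, it ends in $X_g$ with $\delta=0$.*

Call $j$ *settled* once $y_j>6K^2\delta$ holds between two procedures. By (6), at every later JUMP the point $w$ of Lemma 6 has $w_j$ greater than $K$ times the current unit.

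Consider a JUMP, with $w\in X_g$, that ends with $\bar\delta>0$. Then $\eta>0$, and $\eta=w_j$ for an index $j$ that is not settled. When $\mathrm{MOVE}(g,j,0)$ begins in the same round, the unit satisfies $0<\delta\le K\eta$, and some $w^0\in X_g$ is within $\delta$ of $y$.

The face $X_g$ then contains a point within $2\delta$ of $y$ whose $j$th coordinate is at least $\delta/K$. Either $w^0$ is such a point, or we apply Lemma 5 to $w^0$ and $w$, with the objective $u\mapsto-u_j$ and $\Delta=\delta/K-w^0_j$. By Lemma 4, the MOVE ends with

$$y_j\ge\delta/K-\varepsilon\delta>6K^2\varepsilon\delta .$$

Thus $j$ becomes settled. At most $n$ JUMPs can therefore end with a positive unit. Once the unit is zero, $y\in X_g$ and nothing changes again. This proves the claim.

The program for a block sets $\delta=\delta_0=H\|y_J^-\|$ and runs

$$\mathrm{MOVE}(f,j,0),\qquad\mathrm{LOOP}(f),\qquad\mathrm{LOOP}(0),$$

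where $j\in J$ is arbitrary. We may assume $\delta_0>0$. Let $w\in X$ and $\gamma=\max\{f'y,f'w\}$. By (H), some $w^1\in X$ within $\delta_0$ of $y$ costs at most $\gamma$. The claim for $g=0$ shows that the output lies in $X$. For the cost there are two cases.

If $\inf_Xf>f'w^1-\delta_0/\kappa$, Lemma 5 gives an optimal point within $2\delta_0$ of $y$. After the first MOVE, $y$ is within $\delta$ of $X_f$. By the claim, the output is optimal.

Otherwise, Lemma 5 gives a point of $X$ within $2\delta_0$ of $y$ whose cost is at most $\gamma-\delta_0/\kappa$. By Lemma 4 and (6), the output costs at most

$$\gamma-\delta_0/\kappa+(1+4K^2)\|f\|_1\varepsilon\delta_0\le\gamma .$$

By (6), the total displacement is at most $4K^2H\|w-y\|$. Lemma 2 thus supplies $(0,G)$-blocks at a constant depth $\nu$, for a suitable $G$. Lemma 1 completes the proof. ∎

The slack condition of Theorem 3 and the dependence on $\omega(W)$ in Theorem 4 cannot both be removed. This follows from the divisibility argument used for the binary value principle in proof complexity [3, 4].

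**Proposition 1** *For every $N$, there is an integral recourse matrix with $O(N)$ rows and columns and $O(N)$-bit entries for which every rational complete schedule has size $\Omega(2^N)$.*

**Proof :** Add slack variables to the following system in $t,u_1,\dots,u_N$:

$$t+\sum_{i=1}^N2^{i-1}u_i=1,\qquad0\le u_i\le t,\qquad t+z_i-1\le u_i\le z_i .$$

For $z\in\{0,1\}^N$, its unique solution has $u_i=tz_i$ and $t=1/(1+\sum_i2^{i-1}z_i)$. Start from $t=1$ and $u=0$, with the integral slacks determined by the equations.

Any prime dividing a denominator of the output must divide a denominator in the schedule. As $z$ varies, every prime up to $2^N$ occurs. By Chebyshev's estimate, the logarithm of their product is $\Omega(2^N)$. ∎

### 3.5 Multiperiod models

Consider the multiperiod constraints of [6],

$$T_t(\tilde\xi_t)x+\sum_{\tau\le t}W_{t\tau}w_\tau(\tilde\xi_\tau)=b_t(\tilde\xi_t),\qquad (w_t)_{I_t}\ge0,\qquad t=1,\dots,T,$$

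where $\tilde\xi_t$ is the history up to period $t$.

**Corollary 3** *Suppose that each $W_{tt}$ has full row rank. Suppose also that, for the given $x$, the constraints of each period can be met after every feasible history. Then one schedule turns every nonanticipative rule satisfying the equations into a feasible nonanticipative rule. For integral matrices, its size is polynomial in their encoding length and in $\max_t\omega(W_{tt})$.*

**Proof :** Take a complete schedule for each $W_{tt}$, with zero costs. By full row rank, each of its directions extends to a null vector of the whole system that vanishes before period $t$. For integral matrices, the extension has polynomial size. Apply the extended schedules in chronological order.

The schedule for period $t$ does not alter earlier decisions, and its step lengths depend only on information available in that period. When it starts, the earlier decisions are feasible, so the decision for period $t$ is repairable. Theorems 2 and 4 now give the result. ∎

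**Remark :** Corollary 3 concerns feasibility only. We make no claim of optimality for more than two stages.

## 4 Conclusions

Semi-complete recourse is needed, up to independent two-sided bounds, when all repairs are made at once. It is not needed when they are made in sequence. A fixed list of deflections can solve the second-stage problem for all feasible right-hand sides. For rational data the list has polynomial size, either with the guarantee of Theorem 3 under a slack condition, or exactly when the circuits involve few primes.

These results do not make the expected recourse cost easier to evaluate, and the factor $n^\nu$ makes the general construction impractical. The project example shows that particular models can have very short schedules, and it would be useful to find such schedules for network flows. Proposition 1 bounds encoding size and not length. We do not know whether every matrix has a complete schedule of polynomial length when arbitrary real directions are allowed.
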